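# Exact Loss Ratios for Approximating Multiclass Passive-Aggressive Learning on a Budget

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The budgeted multiclass passive-aggressive (BMPA) algorithm of Wu, Lu, and Hang stores at most $B$ instances and is meant to approximate the kernel-based multiclass passive-aggressive (MPA) algorithm. We determine how good this approximation is, in worst-case cumulative squared hinge loss, when the projection errors are negligible. For normalized kernels and $m\ge3$ classes, the worst-case ratio of the two losses is $\varphi^4\approx6.854$, where $\varphi$ is the golden ratio. For every $B\ge m+3$ and every deterministic removal strategy, there are arbitrarily long sequences with arbitrarily small total projection error on which MPA never errs, while BMPA errs on every round after a fixed prefix. A modified update lowers the ratio to $\big(1+\sqrt{(m-2)/(2m-2)}\big)^2<2.915$. On sequences close to a finite-dimensional subspace, this constant is the best dimension-independent one for learners that predict with a kernel expansion and see each instance only through its kernel values with the stored ones. This holds for every finite budget, even with randomization and unlimited auxiliary memory. Both lower bounds use the linear kernel.

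**INDEX TERMS** Budgeted algorithm, lower bound, online multiclass classification, passive-aggressive learning, projection error, stability.

## I. INTRODUCTION

An online classifier predicts the label of each arriving instance, receives the correct label, and updates its model. If the model is a kernel expansion, each update stores one more instance, called a support element (SE). A budgeted algorithm caps the number of SEs and tries to retain the performance of its unbudgeted prototype.

Wu, Lu, and Hang [1] designed the BMPA algorithm for this purpose, with the MPA algorithm [2] as the prototype. BMPA performs an MPA update, removes one SE if necessary, and projects its hypotheses onto the span of the remaining SEs. A central claim of [1] is that BMPA approximates MPA, and its experiments support the claim. Its theorem shows that the mistake *bound* of BMPA approaches that of MPA as the total projection error vanishes. It does not compare the losses that the two algorithms actually suffer.

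Such a comparison has an obstacle that is absent in binary classification. MPA updates against a single most misleading class, and this class changes discontinuously with the scores. A tiny projection error can therefore cause a large change in the model. We ask how much loss this can cost, and how much of that cost another budgeted learner could avoid. For normalized kernels and $m\ge3$ classes, our contributions are as follows.

1) We prove that, under any removal strategy, the cumulative squared hinge losses of BMPA and MPA are within a factor $\varphi^4$ of each other, up to a projection-error term. Here $\varphi=(1+\sqrt5)/2$.
2) We construct examples showing that $\varphi^4$ cannot be improved for any budget $B\ge m+3$ or any online removal strategy. After a prefix, MPA is right and BMPA is wrong on every round, both by a constant margin. For randomized strategies this happens with probability at least $1/3$.
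3) We give a *leveled* update that keeps the bound of [1] and replaces $\varphi^4$ by $(1+\sqrt\kappa)^2$, where $\kappa=(m-2)/(2m-2)$.
4) We prove a matching lower bound for all budgeted learners that use kernel evaluations and predict with a kernel expansion. It holds on sequences arbitrarily close to a subspace whose dimension does not depend on the budget.

The lower bounds concern worst-case sequences and the linear kernel. They do not conflict with the experiments in [1].

Section II reviews related work, and Section III fixes the setting. Section IV presents the leveled update. Section V states and discusses the theorems, and Section VI concludes. The proofs are in the Appendix.

## II. RELATED WORK

### A. ONLINE LEARNING

Crammer *et al.* [2] introduced MPA and bounded its squared hinge loss relative to a fixed competitor. Spreading an update over several wrong classes goes back to the ultraconservative algorithms of Crammer and Singer [3]. Later versions include simultaneous projections [4] and the support class algorithm [5]. Our leveled update uses the thresholding form found in [3] and [5], but it keeps the total step size of MPA.

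The binary passive-aggressive update is a projection onto a half-space and is therefore firmly nonexpansive [6]. The closest analysis of a discontinuous update that we know is by Bassily *et al.* [7]. They showed that two runs of subgradient descent on a nonsmooth loss can separate at a square-root rate, and that this rate is tight in high dimension. Our upper bounds adapt their recurrence for the distance between two runs. We use it to compare losses, and we obtain exact constants.

### B. KERNEL-BASED ONLINE LEARNING

The Forgetron [8], the randomized budget Perceptron [9], the Projectron [10], and Ahpatron [11] have mistake bounds relative to a fixed competitor. Wang and Vucetic [12] proposed budgeted binary passive-aggressive algorithms. Wang *et al.* [13] bounded the suboptimality of budgeted multiclass Pegasos by the average degradation due to budget maintenance. We know of no earlier bound that compares a budgeted multiclass learner with the realized loss of MPA.

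The standard lower bound [8] uses $B+1$ orthogonal instances, which no $B$ SEs can represent. In our examples a fixed number of SEs represents the data to any desired accuracy. We instead hide information in instances that the learner has discarded, as in the indexing argument of one-way communication complexity [14]. TABLE 1 summarizes the results.

**TABLE 1.** Worst-case ratio to the squared hinge loss of MPA when projection errors are negligible.

| Learner | $m=2$ | $m=3$ | $m=10$ | $m\to\infty$ |
|---|---|---|---|---|
| BMPA | $1$ | $\varphi^4$ | $\varphi^4$ | $\varphi^4$ |
| Leveled update (optimal in the sense of Corollary 1) | $1$ | $9/4$ | $25/9$ | $3/2+\sqrt2$ |

## III. PROBLEM SETTING

We assume $k(x,x)=1$. The case $k(x,x)=R^2$ follows by rescaling. We identify an instance $x$ with the unit vector $k(x,\cdot)$ in the reproducing kernel Hilbert space $\mathcal H$.

A discriminant with hypotheses $f^1,\dots,f^m$ is the linear map $Fx=(f^s(x))_{s=1}^m$, and $\|F\|^2=\sum_s\|f^s\|^2$. For $a\in\mathbb R^m$, we write $ax^\top$ for the map $z\mapsto\langle x,z\rangle a$. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$. Ties between classes are broken toward the smallest index.

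### A. MPA AND BMPA ALGORITHMS

Given scores $p=Fx$ and a label $y$, the *violation* of a class $s\ne y$ is $v_s=1-p_y+p_s$. The most misleading class maximizes $v_s$. The margin is $1-\max_s v_s$, and the hinge loss is $\ell=\max\{0,\max_s v_s\}$.

MPA starts from $F_1=0$, predicts the class with the highest score, and sets

$$F_{t+1}=F_t+\tfrac{\ell_t}{2}(e_{y_t}-e_{s_t})x_t^\top,\tag{1}$$

where $s_t$ is its most misleading class.

Primes denote quantities of a budgeted algorithm run on the same sequence. BMPA applies (1) with its own loss and most misleading class, and it stores $x_t$ if $\ell'_t>0$. If it then has $B+1$ SEs, it removes an earlier one and projects every hypothesis onto the span of the other $B$. A *removal strategy* may use all examples seen so far and private random bits.

Let $\Delta_t$ be the part of the discriminant lost in the projection, with $\Delta_t=0$ if there is no removal. Define

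$$Q=\sum_t\ell_t^2,\qquad Q'=\sum_t\ell_t'^2,\qquad D=\sum_t\|\Delta_t\|.$$

The budgeted algorithm makes at most $Q'$ mistakes. For a competitor $G$ with cumulative squared hinge loss $L$, the loss form of Theorem 1 of [1] reads

$$\sqrt{Q'}\le\sqrt2\,\|G\|+2\sqrt L+2\sqrt{\|G\|D}.\tag{2}$$

### B. BUDGETED LEARNERS

*Definition 1:* A *learner with budget $B$* maintains index sets with $\mathcal I_1=\emptyset$, $|\mathcal I_t|\le B$, and $\mathcal I_{t+1}\subseteq\mathcal I_t\cup\{t\}$. Before round $t$ it chooses the weights of $m$ hypotheses in the span of $\{x_i:i\in\mathcal I_t\}$, and it suffers their hinge loss. On round $t$ it observes $y_t$ and $k(x_i,x_t)$ for $i\in\mathcal I_t$. Its choices are arbitrary functions of its past observations and private random bits.

The definition places no limit on computation or auxiliary memory. It includes the three variants of BMPA in [1]. It excludes methods that read the coordinates of instances, such as random features.

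*Definition 2:* A sequence is *$(d,\varepsilon)$-flat* if $\sum_t\operatorname{dist}(x_t,V)^2\le\varepsilon^2$, where $V$ is the span of its first $d$ instances.

## IV. LEVELED MPA ON A FIXED BUDGET

The leveled update raises the correct score by $\ell'/2$, as MPA does. It then takes the same total amount from the highest wrong scores, lowering them to a common level. If $\ell'=0$, it does nothing. Otherwise it finds the unique $\theta$ such that

$$\beta_s=\max\{0,\,2v'_s-\theta\},\qquad\sum_{s\ne y}\beta_s=\ell',\tag{3}$$

and adds $\frac12\sum_{s\ne y}\beta_s(e_y-e_s)x^\top$ to $F'$. Sorting the scores finds $\theta$ in $O(m\log m)$ time. *Leveled BMPA* is BMPA with this update in place of (1).

The next proposition measures how far one round can separate a learner from MPA.

*Proposition 1:* Let $F$ receive the MPA update on an example, and let $F'$ be updated on the same example. Let $X$ be the resulting change in $2\|F-F'\|^2$. Then

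$$X\le-(\ell'-\ell)^2+\ell\ell'\quad\text{if $F'$ receives the MPA update},\tag{4}$$

$$X\le-(\ell'-\ell)^2+\kappa\ell^2\quad\text{if $F'$ receives the leveled update}.\tag{5}$$

The new update also keeps the existing guarantee.

*Proposition 2:* Leveled BMPA satisfies (2) under every removal strategy.

## V. THEORETICAL ANALYSIS

### A. THE EXACT RATIO OF BMPA

*Theorem 1:* For every sequence, budget, and removal strategy, BMPA satisfies

$$\varphi^{-2}\sqrt Q-\sqrt2D\;\le\;\sqrt{Q'}\;\le\;\varphi^2\sqrt Q+\sqrt2D.$$

This bound involves no competitor. It remains informative when MPA performs well by adapting to a sequence that no fixed discriminant fits.

One might expect both constants to approach $1$ as $B$ grows and $D$ vanishes. The next theorem shows that they do not improve at all.

*Theorem 2:* For every $m\ge3$ there is an integer $t_0$ with the following property. Let $B\ge m+3$, $|\gamma|<1/\sqrt5$, $\varepsilon>0$, and $T>3B+t_0$, and fix a removal strategy. For the linear kernel, there is a sequence of $T$ examples with linearly independent unit instances such that, with probability at least $1/3$:

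1) $D\le\varepsilon$;
2) both algorithms predict correctly on the first $3B+t_0$ rounds;
3) on every later round, the margin of MPA is within $\varepsilon$ of $\gamma$, and the margin of BMPA is within $\varepsilon$ of $-\gamma$.

For a deterministic strategy, these conclusions hold with certainty.

If $\gamma>\varepsilon$, then MPA makes no mistakes and BMPA makes $T-3B-t_0$. As $T\to\infty$ and $\varepsilon\to0$,

$$\frac{Q'}{Q}\to\Big(\frac{1+\gamma}{1-\gamma}\Big)^2.$$

This tends to $\varphi^{\pm4}$ as $\gamma\to\pm1/\sqrt5$, so both multiplicative constants in Theorem 1 are exact.

In the construction, the projection error matters on only one round, where it makes the algorithms break a near-tie differently. A cycle of six score patterns then sustains their disagreement indefinitely.

### B. THE OPTIMAL RATIO ON A BUDGET

*Theorem 3:* For every sequence, budget, and removal strategy, leveled BMPA satisfies

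$$\sqrt{Q'}\le(1+\sqrt\kappa)\sqrt Q+\sqrt2D.$$

Moreover, consider the learner with budget $d$ that stores the first $d$ instances and projects each leveled update onto the stored span. On every $(d,\varepsilon)$-flat sequence with $\varepsilon<1$, it satisfies

$$Q'\le\frac{(1+\sqrt\kappa)^2}{(1-\varepsilon)^2}\,Q.$$

Our main lower bound shows that no budgeted learner achieves a smaller constant.

*Theorem 4:* For every $m\ge3$ and $\eta>0$ there is a dimension $d$ with the following property. For every $B$, $\varepsilon>0$, and $K$, and every learner with budget $B$, there is a finite $(d,\varepsilon)$-flat sequence of unit instances, with the linear kernel, on which

$$Q\ge K\qquad\text{and}\qquad\mathbb E\,Q'\ge\big((1+\sqrt\kappa)^2-\eta\big)Q.$$

The sequence is fixed in advance of the learner's random bits. Theorems 3 and 4 immediately give the following.

*Corollary 1:* Fix $m\ge3$. Call $c$ *achievable* if, for every $d$, there are $\varepsilon>0$, $C<\infty$, and a learner with some finite budget such that $\mathbb E\,Q'\le cQ+C$ on all $(d,\varepsilon)$-flat sequences. The infimum of the achievable constants is

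$$\left(1+\sqrt{\frac{m-2}{2m-2}}\right)^2.$$

The constant can be explained as follows. Suppose that all $m-1$ wrong classes are nearly tied and that discarded information decides the tie. From the learner's point of view, the step of MPA is then random, with variance equal to $\kappa$ times its squared length. The proof turns all of this variance into additional loss on later rounds, and those rounds create new ties.

*Remark 1:* For $m=2$ the two updates coincide and $\kappa=0$. The proof of Theorem 3 then gives $\sum_t(\ell'_t-\ell_t)^2\le2D^2$. Thus a small total projection error guarantees a faithful approximation for two classes, but not for three or more.

*Remark 2:* The dimension in Theorem 4 grows as $\eta\to0$, and its sequences are long compared with $Q$. We do not determine the best constant for a fixed small $d$.

## VI. CONCLUSION

With negligible projection errors and at least three classes, BMPA approximates the squared hinge loss of MPA within a worst-case factor of exactly $\varphi^4$. Neither a larger budget nor another online removal strategy improves this factor. Leveling the update lowers it to $(1+\sqrt\kappa)^2$, which is optimal in the sense of Corollary 1. The corresponding constants for the Gaussian kernel and for randomly ordered data remain open.

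## APPENDIX

Let $Z\subset\mathbb R^m$ be the space of vectors with zero sum, and let $\Pi$ be the orthogonal projector onto $Z$. Applying $\Pi$ to a score vector changes neither predictions nor losses.

### A. PROOFS OF PROPOSITIONS 1 AND 2

Suppose that $F$ and $F'$ gain $\frac12\sum_s\alpha_s(e_y-e_s)x^\top$ and $\frac12\sum_s\beta_s(e_y-e_s)x^\top$, with sums over $s\ne y$. Expanding the square gives

$$X=2\langle\alpha-\beta,\,v'-v\rangle+\tfrac12\Big(\sum_s\alpha_s-\sum_s\beta_s\Big)^2+\tfrac12\|\alpha-\beta\|^2.\tag{6}$$

In Proposition 1, $\alpha$ puts mass $\ell$ on the most misleading class $s$ of $F$, and $\beta\ge0$ has total mass $\ell'$. Hence $\langle\alpha,v\rangle=\ell^2$ and $\langle\beta,v\rangle\le\ell\ell'$.

For the MPA update we also have $\langle\beta,v'\rangle=\ell'^2$, $\langle\alpha,v'\rangle\le\ell\ell'$, and $\|\alpha-\beta\|^2\le\ell^2+\ell'^2$. Substitution gives (4). If $m=2$ or $\ell'=0$, the two updates coincide and $\|\alpha-\beta\|^2=(\ell-\ell')^2$, which gives (5).

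Now consider the leveled update with $m\ge3$ and $\ell'>0$. Write its largest coefficient as $\ell'-w$, where $w\ge0$. By (3), this coefficient equals $2\ell'-\theta$, so $\theta=\ell'+w$. Equation (3) and the Cauchy–Schwarz inequality give

$$2v'_s\le\theta+\beta_s,\qquad2\langle\beta,v'\rangle=\theta\ell'+\|\beta\|^2,\qquad\|\beta\|^2\ge(\ell'-w)^2+\frac{w^2}{m-2}.$$

The terms $\ell\beta_s$ cancel in (6), leaving

$$X\le\theta(\ell-\ell')-\tfrac12\|\beta\|^2-\ell^2+\ell\ell'+\tfrac12\ell'^2\le-(\ell-\ell')^2+w\ell-\frac{w^2}{4\kappa}.$$

Maximizing over $w$ proves (5).

For Proposition 2, apply (6) with $F=G$ and $\alpha=0$. If $G$ has loss $\ell^*$ and $\ell'>0$, then

$$X\le2\ell'\ell^*-\theta\ell'-\tfrac12\|\beta\|^2+\tfrac12\ell'^2\le2\ell'\ell^*-\ell'^2.$$

The projection changes $2\|G-F'\|^2$ by $4\langle G,\Delta_t\rangle-2\|\Delta_t\|^2\le4\|G\|\|\Delta_t\|$. Summing over rounds gives $Q'\le2\|G\|^2+2\sqrt{Q'L}+4\|G\|D$, which implies (2). ∎

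### B. PROOFS OF THEOREMS 1 AND 3

Both (4) and (5) have the form $X\le b^2\ell^2-(\ell'-c\ell)^2$. The pair $(c,b)$ is $(3/2,\sqrt5/2)$ in (4) and $(1,\sqrt\kappa)$ in (5). Define $Y_t\ge0$ by

$$Y_t^2=2\|F_t-F'_t\|^2+\sum_{i<t}(\ell'_i-c\ell_i)^2.$$

Then $Y_1=0$, and the triangle inequality gives

$$Y_{t+1}\le\sqrt{Y_t^2+b^2\ell_t^2}+\sqrt2\,\|\Delta_t\|.$$

By induction, $Y_{T+1}\le b\sqrt Q+\sqrt2D$. Therefore

$$\big|\sqrt{Q'}-c\sqrt Q\big|\le\Big(\sum_t(\ell'_t-c\ell_t)^2\Big)^{1/2}\le b\sqrt Q+\sqrt2D.$$

Since $(3\pm\sqrt5)/2=\varphi^{\pm2}$, this proves Theorem 1 and the first part of Theorem 3.

The argument allows arbitrary errors $\Delta_t$, so it also applies to the second learner in Theorem 3. Its update vector has squared norm $(\ell_t'^2+\|\beta\|^2)/4\le\ell_t'^2/2$. Thus $\sqrt2\|\Delta_t\|\le\ell'_t\operatorname{dist}(x_t,V)$, and $\sqrt2D\le\varepsilon\sqrt{Q'}$. Rearranging completes the proof. ∎

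### C. PRESCRIBING THE SCORES

Both lower bounds use the following fact.

*Lemma 1:* Let $W$ be a linear map on $\mathbb R^d$ of rank less than $d$, and let $\Gamma=WW^\top$. Suppose that $w$ is in the range of $W$ and that every nonzero eigenvalue of $\Gamma$ is at least $\|w\|^2$. Then $Wx=w$ for some unit vector $x$. Adding $ax^\top$ to $W$ changes $\Gamma$ by

$$wa^\top+aw^\top+aa^\top\succeq-ww^\top.\tag{7}$$

*Proof:* The minimum-norm solution of $Wx=w$ has norm at most $1$. Add a vector in the kernel of $W$ to make the norm exactly $1$. The change in $\Gamma$ follows by expansion, and it equals $(w+a)(w+a)^\top-ww^\top$. ∎

### D. PROOF OF THEOREM 2

We first build an *ideal run* in $\mathbb R^d$, where $d=m+2$. It consists of two unbudgeted copies $F,F'$ of MPA that break one tie differently. We then perturb the instances so that MPA and BMPA follow these copies.

Let $W=(F;F')$ be the stacked map, and let $\Gamma=WW^\top$. Let $Z_3\subseteq Z$ consist of the vectors supported on classes $1,2,3$, with orthogonal projector $\Pi_3$. The range of $W$ will stay in

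$$\mathcal S=\{(p,p'):p\in Z,\ p'-p\in Z_3\},$$

which has dimension $m+1<d$.

A *weak round with pattern* $w_0\in\operatorname{range}W$ uses Lemma 1 to produce the scores $\tau w_0$ for a small $\tau>0$. If the label is $y$ and the two copies update against $s$ and $s'$, then as $\tau\to0$ the change in $\Gamma$ tends to $a_0a_0^\top$, where

$$a_0=\tfrac12(e_y-e_s,\ e_y-e_{s'}).$$

**Step 1: A common prefix.** Present $m-1$ linearly independent unit vectors with small positive pairwise inner products, all with label $1$. On round $j$, classes $2,\dots,j$ have negative scores, and the later classes have zero hypotheses. Both copies therefore predict correctly and update against class $j+1$. The range of $W$ becomes $\{(p,p):p\in Z\}$.

Next present $3B$ weak rounds with label $2$ and pattern $(p,p)$, where $p=\Pi(2e_2+e_3)$. Call them *carrier rounds*. Perturb the instances so far slightly, so that any $d$ or fewer are linearly independent.

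**Step 2: The tie.** On the next round $t_*$, use label $1$ and the weak pattern $(p,p)$ with $p=\Pi(2e_1+e_2+e_3)$. Let one copy update against class $2$ and the other against class $3$. There are two ways to do this, and we build a separate continuation for each. For small $\tau$, the range of $W$ gains exactly the direction $(0,e_2-e_3)$.

Now use label $2$ and the weak pattern

$$\big(\Pi(2e_1+6e_2+e_3),\ \Pi(2e_1+4e_2+3e_3)\big).$$

The copies update against classes $1$ and $3$, and the range becomes $\mathcal S$.

Finally, use label $y$ and the weak patterns $(\Pi(2e_y+e_s),\Pi(2e_y+e_{s'}))$, where either $s=s'\ne y$ or $\{y,s,s'\}=\{1,2,3\}$. Their updates lie in $\mathcal S$, and their vectors $a_0$ span $\mathcal S$. Repeat them until $\sum a_0a_0^\top\succeq200I$ on $\mathcal S$. The number of repetitions depends only on $m$. Choose the values of $\tau$ so that the accumulated deviation from this sum is smaller than the least nonzero eigenvalue of $\Gamma$ before these rounds. Then the range remains $\mathcal S$, and at the end $\Gamma\succeq200I$ on $\mathcal S$.

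So far there have been $3B+t_0$ rounds, with $t_0$ depending only on $m$. Both copies have predicted all of them correctly.

**Step 3: The cycle.** Put $\nu=(1-5\gamma^2)/4>0$ and $b=2\Pi(e_1+e_2+e_3)$. A cycle has one round for each of the six permutations $(y,s,s')$ of $(1,2,3)$. The label is $y$, and the scores are

$$p=\Pi_3(\gamma e_y-\nu e_{s'})+b,\qquad p'=\Pi_3(-\gamma e_y-\nu e_s)+b.$$

The vector $b$ keeps any other classes below the first three. The first copy has most misleading class $s$ and margin $\gamma$. The second has most misleading class $s'$ and margin $-\gamma$. Their update vectors are

$$a=\tfrac{1-\gamma}{2}(e_y-e_s),\qquad a'=\tfrac{1+\gamma}{2}(e_y-e_{s'}).$$

We sum (7) over a cycle. The terms containing $b$ vanish because $a$ and $a'$ each sum to zero. For $u,u'\in Z_3$, the sum of $uu'^\top$ over all six simultaneous permutations of the coordinates is $3\langle u,u'\rangle\Pi_3$. Direct calculation gives

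$$2\langle p,a\rangle+\|a\|^2=2\langle p',a'\rangle+\|a'\|^2=\frac{1-\gamma^2}{2},$$

$$\langle p,a'\rangle+\langle a,p'\rangle+\langle a,a'\rangle=\gamma^2+\nu+\frac{1-\gamma^2}{4}=\frac{1-\gamma^2}{2}.$$

One cycle therefore changes $\Gamma$ by

$$\frac{3(1-\gamma^2)}{2}\begin{pmatrix}\Pi_3&\Pi_3\\ \Pi_3&\Pi_3\end{pmatrix}\succeq0.$$

Also $\|(p,p')\|^2\le26$. By (7), before any round of a cycle we have $\Gamma\succeq(200-5\cdot26)I$ on $\mathcal S$. Lemma 1 thus applies throughout, and the cycles can continue until round $T$.

After round $t_*$, every most misleading class is unique. We may therefore perturb the later instances so that any $d$ instances other than $x_{t_*}$ are linearly independent, while changing all margins arbitrarily little.

**Step 4: The actual sequence.** Take orthonormal vectors $z_1,\dots,z_T$ orthogonal to $\mathbb R^d$, and a small $\xi>0$. For $t\ne t_*$, present

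$$\tilde x_t=\sqrt{1-\xi^2}\,x_t+\xi z_t.$$

Let $u=f^2-f^3$ for MPA just before round $t_*$. As $\xi\to0$, $u$ converges to a nonzero vector of $\mathbb R^d$ orthogonal to $x_{t_*}$. Hence there are unit vectors $x^\xi\in\mathbb R^d$ orthogonal to $u$ that converge to $x_{t_*}$. Draw a uniform carrier round $i$ and an independent uniform sign $\sigma$, and present

$$\tilde x_{t_*}=\sqrt{1-2\xi^2}\,x^\xi+\sigma\xi z_i+\xi z_{t_*}.$$

Since $\langle u,\tilde x_{t_*}\rangle=\sigma\xi^2\ell_i$, the sign $\sigma$ decides whether MPA updates against class $2$ or class $3$. Use the continuation in which the first copy makes that choice. The instances are linearly independent because each has a new coordinate.

With probability at least $2/3$, BMPA does not hold instance $i$ on round $t_*$. Its hypotheses are then orthogonal to $z_i$, so its choice does not depend on $\sigma$. The algorithms therefore choose different classes with probability at least $1/3$.

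We claim that both algorithms converge to the ideal run as $\xi\to0$, uniformly over removal choices, up to round $t_*$ and, on this event, afterward. We argue by induction on the round.

- The first $m-1$ rounds involve no removal and behave as in Step 1.
- On round $t_*$, convergence of the scores forces both algorithms to choose from $\{2,3\}$. On every other later round, the ideal most misleading class is unique. Hence the updated discriminants converge before projection.
- After a removal, the $B\ge d+1$ retained instances include $d$ whose limits form a basis of $\mathbb R^d$. The limiting hypotheses lie in $\mathbb R^d$, so $\Delta_t\to0$.

There are finitely many rounds and choices, so a sufficiently small $\xi$ gives all three conclusions on this event. By averaging, some fixed pair $(i,\sigma)$ gives them with probability at least $1/3$ over the strategy's random bits. ∎

### E. PROOF OF THEOREM 4

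We first decompose a uniformly random wrong class into orthogonal pieces, each involving only two classes. The decomposition is the Doob martingale of reservoir sampling [15] with one slot.

Let $k=m-1$ and $N=k!$. Let $\Omega$ be the set of the $N$ tuples $\omega=(\omega_2,\dots,\omega_k)$ with $\omega_j\in\{1,\dots,j\}$. Number the wrong classes $1,\dots,k$. Let $\sigma_j(\omega)$ be the largest $i\in\{2,\dots,j\}$ with $\omega_i=1$, or $1$ if there is none. Put $\sigma=\sigma_k$.

For a *level* $j\in\{2,\dots,k\}$ and a prefix $r$, define a *contrast* $\psi\in\mathbb R^\Omega$ by normalizing

$$\mathbb I\big((\omega_2,\dots,\omega_{j-1})=r\big)\,\big(\mathbb I(\omega_j=1)-1/j\big)$$

to unit length.

*Lemma 2:* The contrasts are orthonormal and have zero sum. For each contrast $\psi$ there are distinct wrong classes $a,b$ and $\lambda_\psi>0$ such that

$$\sum_\omega\psi(\omega)e_{\sigma(\omega)}=\lambda_\psi(e_b-e_a).$$

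Moreover, $\sum_\psi\lambda_\psi^2=N\kappa$.

*Proof:* Contrasts of the same level have disjoint supports, and each has zero mean given the earlier coordinates. This proves the first claim. For uniform $\omega$,

$$M_j:=\mathbb E[e_\sigma\mid\omega_2,\dots,\omega_j]=\frac1k\Big(je_{\sigma_j}+\sum_{i=j+1}^ke_i\Big),$$

$$M_j-M_{j-1}=\frac jk\Big(\mathbb I(\omega_j=1)-\frac1j\Big)(e_j-e_{\sigma_{j-1}}).$$

Summing over $j$ expands $e_\sigma-M_1$ in the contrasts, with coefficients of the stated form. Parseval's identity gives $2\sum_\psi\lambda_\psi^2=N(1-1/k)=2N\kappa$. ∎

We now construct a random sequence that is independent of the learner's random bits. Fix an integer $n\ge1$ and $\nu\in(0,1)$. Put $d=N^{n+1}+64m$ and $V=\mathbb R^d$. The other parameters are a large loss $\ell_0$, a large integer $P$, and small positive numbers $\rho,h,q$. They are chosen in this order.

**Step 1: Making the scores controllable.** First present an orthonormal basis of $V$ with labels in $\{2,\dots,m\}$, using each label at least $64$ times. MPA updates against class $1$ with loss $1$ on each of these rounds. Hence

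$$FF^\top\succeq16\sum_{y\ge2}(e_y-e_1)(e_y-e_1)^\top\succeq16\Pi.$$

A round with label $y$ and scores $\Pi(2e_y+(1+h)e_s)$ has loss $h$ and most misleading class $s$. For $h\le1$, the score vector has squared norm at most $8$. By Lemma 1, we can play this round and then the round with $y$ and $s$ exchanged. Together they add

$$(h-h^2/2)(e_y-e_s)(e_y-e_s)^\top$$

to $FF^\top$. Take $1/h$ to be an integer, and play $h^{-2}$ such pairs for $s=1$ and each $y\ge2$. Their total squared loss is only $2(m-1)$. The resulting discriminant $F_0$ satisfies $F_0F_0^\top\succeq\Pi/(2h)$.

For an *offset* $o\in\mathbb R^m$, let $c(o)$ be the minimum-norm solution of $F_0c=\Pi o$. It is linear in $o$, and $\|c(o)\|\le\sqrt{2h}\,\|o\|$. Every later instance has the form

$$[z,o]=\sqrt{1-\|c(o)\|^2}\,z+c(o),$$

where $z$ is a unit vector with $F_0z=0$. Neither the offsets nor the inner products among the vectors $z$ will depend on $h$.

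As $h\to0$, the scores of MPA on $[z,o]$ tend to

$$\Pi o+Ez,\qquad E=\sum_ia_iz_i^\top,\tag{8}$$

where the sum is over the updates made after Step 1, with update vectors $a_i$. We design the remaining rounds in this limit and return to positive $h$ in Step 5. Fix a unit vector $v_*$ and $N^{n+1}$ further vectors, all orthonormal, in $V\cap\ker F_0$.

**Step 2: Carriers.** Put $\bar\rho=\sqrt{1-\rho^2}$. For every ordered pair $(y,s)$ of distinct classes, present $P$ *carriers of type* $(y,s)$. Each has label $y$ and $z=\bar\rho v_*+\rho w$, where $w$ is a new unit vector orthogonal to everything so far. Choose its offset so that (8) equals $\Pi(2e_y+(1+P^{-1/2})e_s)$.

The carriers have total squared loss $m(m-1)$. Afterward $Ev_*=0$, because opposite types cancel. The vector $w$ of a carrier of type $(y,s)$ satisfies

$$\rho Ew=\tfrac\zeta2(e_y-e_s),\qquad\zeta=\rho^2P^{-1/2}.$$

**Step 3: Main rounds.** A *main round* has a unit direction $u\in V\cap\ker F_0$ orthogonal to $v_*$, a label $y$, a loss $\ell\ge2$, and a hidden class $s\ne y$. It draws uniformly a previously unused carrier of type $(y,s)$, with vector $w$, and presents

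$$z=\bar\rho u-\rho w,\qquad o=-\bar\rho Eu-(\ell-1-\zeta)e_y.\tag{9}$$

By (8), class $s$ has violation $\ell$, and every other wrong class has violation $\ell-\zeta/2$. Thus MPA suffers loss $\ell$ and updates against $s$.

A *block* consists of $N$ main rounds with orthonormal directions $u_1,\dots,u_N$. They have a common label, a common loss $\ell$, and a common value of $Eu_i$ before the block. Each block draws an independent uniform bijection $\pi:\{1,\dots,N\}\to\Omega$. Its $i$th hidden class is $\sigma(\pi(i))$, with the wrong classes numbered in increasing order.

For each contrast $\psi$, the block has a *child*. This is the main round with direction, label, and loss

$$u_\psi=\sum_i\psi(\pi(i))u_i,\qquad a,\qquad\ell_\psi=\lambda_\psi\ell/\sqrt\kappa,$$

where $a,b$ are the classes in Lemma 2. Since $\psi$ has zero sum, after the block we have

$$Eu_\psi=\tfrac12\bar\rho\sqrt\kappa\,\ell_\psi(e_a-e_b),\qquad\sum_\psi\ell_\psi^2=N\ell^2.\tag{10}$$

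We arrange the blocks into generations $0,\dots,n$, each made of *families* of blocks with the same label, loss, and value of $Eu_i$.

- Generation $0$ is one family of $N^n$ blocks. It uses the directions fixed in Step 1, label $1$, and loss $\ell_0$.
- A family of generation $g<n$ has $N^{n-g}$ blocks. For each $\psi$, their children share a label, a loss, and a value of $Eu$. Group these children into $N^{n-g-1}$ blocks, which form one family of generation $g+1$.

Play the generations in order. Within a generation, play the families in nondecreasing order of the level of $\psi$.

The directions within a generation are orthonormal, so (10) still holds when the child is played. By (10), every generation has the same total squared loss $S=N^{n+1}\ell_0^2$. All labels, losses, and offsets of main rounds are deterministic. The number $J$ of main rounds depends only on $m$ and $n$. Take $P\ge J$, and take $\ell_0$ large enough that all these losses are at least $2$.

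**Step 4: Tests.** There are $2m$ *tests*, namely the instances $[\pm v_*,(1+\nu)e_y]$ with label $y$. In the limit (8), MPA has margin $1+\nu$ on each test. After Step 2, each round is the next main round with probability $q$, and a uniformly random test otherwise. The sequence ends with the last main round, so it is almost surely finite.

**Step 5: The loss of MPA.** Apart from tests, the construction has finitely many outcomes. In the limit (8), every carrier and main round has a unique most misleading class, and every test has margin above $1$. By induction over the carrier and main rounds, for sufficiently small $h$ the actual run selects the same classes, has arbitrarily close losses, and never updates on a test. In every outcome, therefore,

$$(n+1)S\le Q\le(n+1)S+d+2m^2.\tag{11}$$

Only carriers and main rounds leave $V$, each by at most $\rho$. The sequence is thus $(d,\varepsilon)$-flat if $\rho^2(m^2P+J)\le\varepsilon^2$.

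**Step 6: The loss of the learner.** Consider a *blind run*, in which the vector $w$ in each main round (9) is replaced by a new orthogonal unit vector. Everything else is unchanged.

Before a round of the blind run, condition on the learner's random bits, the past schedule of tests, and the past directions $u$. These determine its discriminant $F'$. Suppose that the next main round is a child with direction $u_\psi$, classes $a,b$, and loss $\ell$.

The conditional mean of $u_\psi$ is zero. To see this, let $\psi$ have level $j$ and prefix $r$, and let $\pi$ be the bijection of the parent block. Reveal in addition:

- the bijections of all other blocks in the parent's generation and earlier generations;
- coordinates $2,\dots,j-1$ of every $\pi(i)$;
- coordinate $j$ of every $\pi(i)$ whose prefix is not $r$.

By the order of play, this information determines all past directions. For each $i$ with prefix $r$, coordinate $j$ of $\pi(i)$ is still uniform. Hence each $\psi(\pi(i))$ has conditional mean zero.

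Since $F'$ vanishes on the new orthogonal vector, its conditional mean score on the main round is $F'c(o)$. By (9) and (10),

$$o=-\tfrac\delta2(e_a-e_b)-(\ell-1-\zeta)e_a,\qquad\delta=\bar\rho^2\sqrt\kappa\,\ell.$$

Put $\mu=(1-\nu)/(1+\nu)$ and $A=\mu\bar\rho^2(1+\sqrt\kappa)$. We show that the conditional expected squared loss on the coming round is at least $qA^2\ell^2$.

*Case 1: $F'$ has loss greater than $\nu$ on some test.* The expected squared loss is at least $(1-q)\nu^2/(2m)$. For small $q$, this exceeds $qA^2\ell^2$ for each of the finitely many values of $\ell$.

*Case 2: $F'$ has loss at most $\nu$ on every test.* Averaging over the two signs gives

$$(F'c(e_y))_y-(F'c(e_y))_s\ge\mu\qquad\text{for all }s\ne y.$$

Apply this with $(y,s)=(a,b)$ and $(b,a)$. The conditional mean violation of class $b$ on the main round is at least

$$1+\mu(\delta+\ell-1-\zeta)\ge\mu(\delta+\ell-\zeta)\ge A\ell,$$

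where we used $\zeta\le\rho^2\ell$. The main round is played with probability $q$, so Jensen's inequality gives the claim.

Each child is the next main round for $1/q$ rounds in expectation. Summing over generations $1,\dots,n$ shows that the blind run has expected squared loss at least $A^2nS$.

Finally, couple the actual and blind runs by using the same randomness. At the end of Step 2 the learner holds at most $B$ carriers, and it can never recover the others. If no main round draws a held carrier, it observes the same kernel values in both runs and suffers the same losses. Given the blind run and all bijections, each draw is marginally uniform among $P$ carriers. A held carrier is therefore drawn with conditional probability at most $JB/P$. It follows that

$$\mathbb E\,Q'\ge\Big(1-\frac{JB}{P}\Big)\mu^2\bar\rho^4(1+\sqrt\kappa)^2\,nS.\tag{12}$$

Some fixed finite outcome of the construction satisfies (12), with the expectation taken over the learner's random bits alone. It also satisfies (11).

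Choose $n$ large and $\nu$ small in terms of $\eta$. This fixes $d$ independently of $B$, $\varepsilon$, and $K$. Then take $\ell_0$ and $P$ large, followed by $\rho$, $h$, and $q$ small. Equations (11) and (12) give $Q\ge K$ and $\mathbb E\,Q'\ge((1+\sqrt\kappa)^2-\eta)Q$. ∎
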